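# Saturation Order and the Minimax Regret of Simultaneous Identification and Set-Point Tracking for Periodic Diffusions With Nonparametric Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral reinforcement learning removes the drift from the Bellman equation, but the control coupling must still be identified. In closed loop, a change in the coupling can be masked by a change in the drift. This paper determines what that ambiguity costs when the actuators are bounded. The plant is a continuously observed control-affine diffusion on the $n$-torus, with nondegenerate additive noise and an average cost. Its drift lies in a Hölder ball of order $s>0$, and its coupling lies in a known finite-dimensional space. The optimal input is a piecewise smooth saturating function of the value gradient, and $\nu$ denotes the order of its first discontinuous derivative. Near every interior plant that satisfies explicit nondegeneracy conditions, the minimax regret over time $T$ is $T^{\max\{\beta,(n-2)/(2s+n)\}}$ up to logarithmic factors. Here $\beta=\min\{1/2,(2\nu+1)/(2s+1)\}$ for $\nu\ge1$, and $\beta=\min\{1/3,1/(2s+1)\}$ for $\nu=0$. The customary tanh saturation thus costs at least $\sqrt T$ for every $s$, whereas the exponents for clipping and for relays tend to zero as $s$ grows. The upper bound is attained by an identifier-critic controller that needs no nominal model. For clipping with $s>5/2$ and for relays with $s\ge1$, it uses no probing after a polylogarithmic start-up.

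## 1. INTRODUCTION

Adaptive dynamic programming seeks to solve the Hamilton-Jacobi-Bellman (HJB) equation of a plant while that plant is running. Actuator bounds are usually handled by a penalty that makes the optimal input a hyperbolic tangent of the value gradient (Lyashevskiy, 1996; Abu-Khalaf & Lewis, 2005). Integral reinforcement learning (IRL) dispenses with the drift $f$, but not with the control coupling $g$ (Vrabie & Lewis, 2009; Modares & Lewis, 2014). Mishra and Ghosh (2020) supplied $g$ to an on-policy IRL critic through an online identifier. They proved ultimate boundedness of the errors under persistence of excitation. This leaves a basic question open. When the drift is only known to be smooth, does optimal operation reveal $g$, and how much performance must be lost in learning it?

The obstacle is that the plants $(f,g)$ and $(f-G\pi,\,g+G)$ behave identically under a feedback $\pi$. For linear quadratic control this was studied by Polderman (1986), and it forces regret of order $\sqrt T$ (Simchowitz & Foster, 2020). Nonlinear or switching regulators can restore the identifiability of a linear model (Gustavsson et al., 1977). For episodic problems with finitely many parameters, Wang et al. (2025) obtain polylogarithmic regret when the optimal policy is persistently exciting, and square-root regret otherwise. Liu (2026) locates the boundary between these rates in structured linear quadratic control. Ankirchner et al. (2024) obtain logarithmic regret for the bounded velocity follower problem.

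Richer model classes have also been considered. Christensen et al. (2021) learn reflection strategies nonparametrically. Croissant et al. (2023) bound regret through the eluder dimension and covering numbers of the class. Mou (2025, 2026) shows that ellipticity makes value functions easier to estimate. These works do not give the optimal regret when a nonparametric drift can mask an unknown coupling. In that setting nonlinearity of $\pi$ is no longer enough, because the drift can absorb any smooth $G\pi$.

A smooth drift cannot absorb a corner or a jump, and a bounded actuator creates such singularities. Inference from a singular assignment rule is known in econometrics as regression discontinuity or regression kink design (Hahn et al., 2001; Porter, 2003; Card et al., 2015). This paper carries that idea into optimal control, where the rule, its switching surface and the distribution of the data all depend on the unknown plant. The model is a periodic diffusion with $s$-Hölder drift and finitely parametrized coupling (Assumptions 1 and 2). The contributions are as follows.

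1. Near every interior plant that is regular in the sense of Definition 3.1, the minimax regret is $T^\alpha$ up to logarithmic factors, where
$$
\alpha=\max\Big\{\beta,\frac{n-2}{2s+n}\Big\},\qquad
\beta=\begin{cases}\min\{\frac13,\frac1{2s+1}\},&\nu=0,\\[2pt] \min\{\frac12,\frac{2\nu+1}{2s+1}\},&1\le\nu\le\infty.\end{cases}\tag{1}
$$
The term $(n-2)/(2s+n)$ is the price of the drift alone and reflects elliptic smoothing (compare Mou, 2025). The subject of this paper is $\beta$, the price of the coupling. For $n\le3$, $\alpha=\beta$.

2. The upper bound is attained by one controller, which knows only the model class, the cost and the horizon. If $\nu=0$ and $s\ge1$, or $\nu\ge1$ and $s>2\nu+\frac12$, it applies only the optimal feedback of its current model after a start-up of length $O(\log^4T)$. Excitation is proved rather than assumed.

3. The lower bound holds for all causal controllers, on arbitrarily small neighbourhoods, and has no logarithmic loss.

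The three standard actuator models give the following values.

| Input penalty | Optimal input | $\nu$ | $\beta$ |
|---|---|---|---|
| integral of $\tanh^{-1}$ | tanh | $\infty$ | $1/2$ |
| quadratic, with a hard bound | clipped linear | $1$ | $\min\{1/2,\,3/(2s+1)\}$ |
| none, or fuel | relay | $0$ | $\min\{1/3,\,1/(2s+1)\}$ |

Section 2 introduces the identifier, and Section 3 the control problem. Section 4 gives the update law and its regret proof. Section 5 proves the lower bound, Section 6 gives an example, and Section 7 concludes. Auxiliary lemmas are proved in the Appendix.

## 2. System identification using integral residuals

### 2.1 Preliminaries

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^n$. Spatial integrals, $L^q$ norms and the measure $|A|$ refer to the uniform probability on $\mathbb T$. The plant is
$$
dx_t=\big(f(x_t)+g(x_t)u_t\big)dt+\sqrt2\,dW_t,\qquad u_t\in[-u_m,u_m]^m,\tag{2}
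$$
where $W$ is a standard Brownian motion and $x_0$ is arbitrary. A controller is a progressively measurable function of the state path and of an independent random seed. Solutions are understood in the weak sense, through Girsanov's theorem.

For $a>0$, $\mathcal C^a$ denotes the functions whose derivatives of order $\lceil a\rceil-1$ are Hölder with exponent $a-\lceil a\rceil+1$. Thus $\mathcal C^1$ means Lipschitz. Put $\mathcal C^0=L^\infty$.

**Assumption 1.** The numbers $s,L>0$ are known, as is a finite-dimensional Euclidean space $\mathcal G$ of smooth $n\times m$ matrix fields. The plant $\theta=(f,g)$ belongs to
$$\mathcal P=\{(f,g):\ \|f\|_{\mathcal C^s}\le L,\ g\in\mathcal G,\ |g|\le L\}.$$

A plant is *interior* if both inequalities are strict. The $i$th column of $G\in\mathcal G$ is written $G_i$. Model errors are measured by
$$
d(\theta,\theta')=\|f-f'\|_*+|g-g'|,\qquad \|v\|_*=\Big|\int v\Big|+\|\nabla\Delta^{-1}v\|_\infty ,
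$$
where $\Delta^{-1}$ acts componentwise on the mean-zero part. By the Arzelà-Ascoli theorem and Lemma A.4(a), $\mathcal P$ is compact for $d$.

Throughout, $q=4n$ and $\ell=\log(1/\varepsilon)$. Positive constants $c,C$ may change from line to line. They never depend on $T$, $\varepsilon$, $h$, the initial state or the controller. The kernel $K_h$, $0<h\le1$, has Fourier coefficients $\chi_0(h\xi)$, $\xi\in\mathbb Z^n$. Here $\chi_0$ is smooth, even, compactly supported and equal to one near zero. For a bounded drift $b$, $p_b$ denotes the invariant density (Lemma A.2).

### 2.2 Weighted integral residual

Suppose that a model $\hat\theta\in\mathcal P$ and an admissible measurable feedback $\mu$ have been chosen from past data. Write $\tilde f=f-\hat f$, $\tilde g=g-\hat g$ and $\hat b=\hat f+\hat g\mu$. Apply $\mu$ for a time $\tau$. For a bounded vector field $\psi$ fixed before this run, record
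$$
M(\psi)=\frac1\tau\int\frac{\psi(x_t)}{p_{\hat b}(x_t)}\cdot\big(dx_t-\hat b(x_t)\,dt\big).\tag{3}
$$
As in one-step estimation (van der Vaart, 1998), the weight makes the bias of higher order than the model error.

**Lemma 2.1.** Let $d(\hat\theta,\theta)\le\varepsilon\le\frac12$ and $\tau,\Lambda\ge1$. Then
$$
M(\psi)=\int\psi\cdot(\tilde f+\tilde g\mu+\omega)+N(\psi),\qquad \|\omega\|_\infty\le C\ell\,\varepsilon^{1+s/(s+1)},
$$
where $\omega$ does not depend on $\psi$. For each $\psi$, with conditional probability at least $1-Ce^{-\Lambda}$,
$$
|N(\psi)|\le C\big(\|\psi\|_2\sqrt{\Lambda/\tau}+\|\psi\|_\infty\Lambda/\tau\big).\tag{4}
$$

*Proof.* Let $b=f+g\mu$. Lemma A.3 gives (4) for the deviation of $M(\psi)$ from $\int\psi\cdot(b-\hat b)p_b/p_{\hat b}$. Put $\omega=(b-\hat b)(p_b/p_{\hat b}-1)$. Lemma A.4(c) gives $\|b-\hat b\|_\infty\le C\varepsilon^{s/(s+1)}$. Since $\|b-\hat b\|_*\le C\varepsilon$, Lemma A.5 gives $\|p_b-p_{\hat b}\|_\infty\le C\varepsilon\ell$. ∎

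## 3. Optimal set-point tracking problem and saturation order

### 3.1 Preliminaries

The running cost is $Q(x)+\sum_iU(u_i)$. The function $Q$ is smooth, for instance a penalty on the deviation from a set point. The function $U$ is continuous and convex on $[-u_m,u_m]$. Both are known. Define
$$H(y)=\min_{|v|\le u_m}\{yv+U(v)\},$$
and let $\kappa(y)$ be the right-continuous choice of minimizer. Then $H$ is concave and Lipschitz, and $\kappa=H'$ almost everywhere is nonincreasing. For vectors, $H(y)=\sum_iH(y_i)$ and $\kappa$ acts componentwise.

**Assumption 2.** There is a finite set $S\subset\mathbb R$ such that $\kappa$ is smooth on each component of $\mathbb R\setminus S$, up to its finite endpoints. The *saturation order* $\nu$ is the least integer $\nu\ge0$ for which $\kappa^{(\nu)}$ has a jump. If there is none, $\nu=\infty$ and $S=\emptyset$.

The HJB equation for the average cost is
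$$
\Delta V+f\cdot\nabla V+H(g^{\mathsf T}\nabla V)+Q=\lambda.\tag{5}
$$
It is solved in Lemma A.6. Write $y=g^{\mathsf T}\nabla V$ and $\pi=\kappa(y)$. Define the Hamiltonian gap by
$$\Gamma(y,v)=yv+U(v)-H(y)\ge0,\qquad \Gamma_\theta(x,u)=\sum_i\Gamma(y_i(x),u_i).$$
Itô's formula and (5) show that the regret satisfies
$$
R_T:=\mathbb E\int_0^T\Big(Q(x_t)+\sum_iU(u_{t,i})\Big)dt-\lambda T=\mathbb E\int_0^T\Gamma_\theta(x_t,u_t)\,dt+V(x_0)-\mathbb EV(x_T).\tag{6}
$$
The last two terms together are bounded uniformly on $\mathcal P$. Hence $\lambda$ is the optimal average cost, and $\pi$ attains it.

For scalars $y,y'$, the inequality $U(v)\ge H(y')-y'v$ gives
$$
\Gamma(y,v)\ge\int_y^{y'}(\kappa(r)-v)\,dr,\quad\text{with equality if }v=\kappa(y').\tag{7}
$$
For $y,y'$ in a bounded set, the equality case yields
$$
\Gamma(y,\kappa(y'))\le C|y-y'|^2+C|y-y'|\,\mathbf 1\{\operatorname{dist}(y,S)\le|y-y'|\}.\tag{8}
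$$
Next take $y'-y=c(\kappa(y)-v)$ in (7), shortened when $\nu=0$ so that no point of $S$ is crossed. For small $c$, the integrand keeps its sign and half its initial size. Therefore
$$
\Gamma(y,v)\ge c|v-\kappa(y)|^2\times\begin{cases}1,&\nu\ge1,\\ \min\{1,\operatorname{dist}(y,S)\},&\nu=0.\end{cases}\tag{9}
$$

### 3.2 Excitation supplied by the actuator

Let $\Sigma_i=\{x:y_i(x)\in S\}$ be the switching set of input $i$. Let
$$\mathcal S_h=\{x:\operatorname{dist}(y_i(x),S)\le h\text{ for some }i\}.$$
By Lemma A.6, $y$ is continuously differentiable.

**Definition 3.1.** A plant is *regular* if the following three conditions hold.

- **(R1)** $\nabla y_i\ne0$ on $\Sigma_i$ for each $i$.
- **(R2)** If $\nu<\infty$, then for every nonzero $G\in\mathcal G$ there are $i$ and $z$ such that $G_i(z)\neq0$, $\kappa^{(\nu)}$ jumps at $y_i(z)$, and $z\notin\Sigma_{i'}$ for $i'\ne i$.
- **(R3)** There are $i$, $z$ and $G\in\mathcal G$ with $g_i(z)\ne0$ and $G_i(z)\cdot\nabla V(z)\ne0$, for which one of two cases occurs. In the *slope case*, $y_i(z)\notin S$ and $\kappa'(y_i(z))<0$. In the *jump case*, $\kappa$ jumps at $y_i(z)$.

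Condition (R1) is transversality. For a single input with an unknown constant coupling, (R2) only says that a break point of order $\nu$ is reached somewhere. Condition (R3) says that the uncertainty in $g$ affects the optimal input. For tanh saturation, every plant with $y\not\equiv0$ is regular, as the choice $G=g$ shows.

Let $k=\lceil s\rceil$. Let $D_hv$ be the list of the $k$th forward differences of $v$, with step $h$, in the $n$ coordinate directions. This spatial high-pass filter suppresses the drift:
$$\|D_hv\|_\infty\le Ch^s\|v\|_{\mathcal C^s}.\tag{10}$$
The next lemma shows that the coupling survives it.

**Lemma 3.2.** Let $\theta_0$ satisfy (R1). Uniformly over plants in a $d$-neighbourhood of $\theta_0$, and for small $h$, one has $|\mathcal S_h|\le Ch$. Define $Z_G$ by either of the formulas
$$
Z_G=h^{-\nu}D_h(G\pi)\quad(\text{if }s>\nu),\qquad Z_G=G\big(\kappa(y)-\kappa(y+h\mathbf 1)\big)\quad(\text{if }\nu=0).\tag{11}
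$$
If $\theta_0$ also satisfies (R2), then with the same uniformity, for all $G\in\mathcal G$,
$$
\|Z_G\|_\infty\le C|G|,\qquad\|Z_G\|_1\le Ch|G|,\qquad\|Z_G\|_2^2\ge ch|G|^2.\tag{12}
$$

*Proof.* By Lemma A.6, $\nabla y$ is uniformly Hölder, and $(y,\nabla y)$ depends continuously on the plant in the supremum norm. Near $\theta_0$, therefore, $|\nabla y_i|\ge c$ wherever $\operatorname{dist}(y_i,S)\le c$. Cover this set by boundedly many cubes, on each of which one partial derivative of $y_i$ stays away from zero. Fubini's theorem gives $|\mathcal S_h|\le Ch$.

If $s>\nu$, then $y$ is bounded in $\mathcal C^{\nu+1}$. Hence $\pi$ is bounded in $\mathcal C^\nu$, and in $\mathcal C^{\nu+1}$ along every segment that avoids the switching sets. Both formulas in (11) thus give
$$|Z_G|\le C|G|\,(h+\mathbf 1_{\mathcal S_{Ch}}).$$
This proves the two upper bounds.

For the lower bound let $|G|=1$. Since the unit sphere of $\mathcal G$ is compact, finitely many pairs $(i,z)$ suffice in (R2). For one of them, $|G_i|\ge c$ on a fixed small cube centred at $z$. Let $\zeta\in S$ be the corresponding break point. On this cube, $|\partial_ly_i|\ge c$ for some $l$, and no other input or break point switches.

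For plants near $\theta_0$, every line in direction $e_l$ through a fixed smaller cross-section crosses $\{y_i=\zeta\}$ exactly once in the cube. The crossing point $x^\circ$ lies in the middle half of the cube. Parametrize such a line as $x^\circ+te_l$, and put $a=\partial_ly_i(x^\circ)$.

Let $J\ne0$ be the jump of $\kappa^{(\nu)}$ at $\zeta$. Then $\kappa(r)-J(r-\zeta)_+^\nu/\nu!$ is of class $\mathcal C^{\nu+1}$ near $\zeta$, with the convention $r_+^0=\mathbf 1\{r\ge0\}$. Along the line,
$$
G\pi=(\text{a function bounded in }\mathcal C^{\nu+1})+\frac J{\nu!}G_i(x^\circ)(at)_+^\nu+O(|t|^{\nu+1}).
$$
Suppose $a>0$; the other sign is symmetric. For $-kh<t<-(k-1)h$, the $k$th difference of $t_+^\nu$ equals $(t+kh)^\nu$. So $|Z_G|\ge c-Ch$ on an interval of length $h/2$.

For the second formula in (11), the same bound holds where $\zeta-h<y_i<\zeta$. This is an interval of length at least $ch$. In both cases, integration over the cross-section completes the proof. ∎

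## 4. Online identifier-critic update law and its regret proof

### 4.1 Update law

Put $\Lambda=(\log T)^2$ and $\varepsilon_*=T^{-(1-\alpha)/2}$. The controller keeps a model $\hat\theta\in\mathcal P$ and an accuracy level $\varepsilon$. It is cut off at time $T$, whichever step it has reached. Minimizers over the compact set $\mathcal P$ are selected measurably.

**Start-up.** Apply each of the constant inputs $0,u_me_1,\dots,u_me_m$ for a time $\Lambda^2$. In each run, record the time averages of $e^{\mathrm i\xi\cdot x_t}dt$ and $e^{\mathrm i\xi\cdot x_t}dx_t$ for all $\xi\in\mathbb Z^n$ with $|\xi|\le\Lambda$. A plant whose drift in that run is $b$ predicts the values $\int e^{\mathrm i\xi\cdot x}p_b$ and $\int e^{\mathrm i\xi\cdot x}b\,p_b$. Let $\hat\theta$ minimize the largest discrepancy.

Set $\varepsilon=\varepsilon_0(T)$, the largest distance between two plants whose predictions all differ by at most $2\Lambda^{-1/4}$. It is shown below that $\varepsilon_0(T)\to0$. For the bounded range of $T$ in which $\varepsilon_0(T)>\frac12$, any input may be used.

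While $\varepsilon>\varepsilon_*$, the following epoch is repeated.

**Step 1 (critic).** Solve (5) for $\hat\theta$, which gives $\hat y$ and $\hat\pi=\kappa(\hat y)$. All residuals (3) in this epoch use $\hat\theta$.

**Step 2 (coupling).** Form regressors $Z_G$ and a linear functional $Y$ on $\mathcal G$ as follows.

- **Case (i):** $\nu=0$ and $s\ge1$, or $\nu\ge1$ and $s>2\nu+\frac12$. Put $h=(\varepsilon/\ell)^{1/(s-\nu)}$, and run $\hat\pi$ for a time $\Lambda^2\varepsilon^{-2}h^{-2\nu-1}$. With $D_h^*$ the adjoint of $D_h$, set
$$Z_G=h^{-\nu}D_h(G\hat\pi),\qquad Y(G)=M(h^{-\nu}D_h^*Z_G).$$
- **Case (ii):** $\nu=0$ and $s<1$. Put $h=\varepsilon$. Run $\hat\pi$ and $\hat\pi'=\kappa(\hat y+h\mathbf 1)$ for a time $\Lambda^2\varepsilon^{-3}$ each, obtaining residuals $M$ and $M'$. Set
$$Z_G=G(\hat\pi-\hat\pi'),\qquad Y(G)=M(Z_G)-M'(Z_G).$$
- **Case (iii):** $\nu\ge1$ and $s\le2\nu+\frac12$. Run the inputs $0,u_me_1,\dots,u_me_m$ for a time $\Lambda^2\varepsilon^{-2}$ each, obtaining residuals $M_0,\dots,M_m$. Set
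$$Z_G=G,\qquad Y(G)=u_m^{-1}\sum_i\big(M_i(G_i)-M_0(G_i)\big).$$

In each case, solve the normal equations
$$\langle Z_G,Z_{G^+}\rangle_{L^2}=Y(G)\quad\text{for all }G\in\mathcal G\tag{13}$$
for $G^+\in\mathcal G$. If they are singular, take $G^+=0$.

**Step 3 (drift).** Put $h_1=(\varepsilon/\ell)^{1/(s+1)}$, and run $\hat\pi$ for a time $\Lambda^3\varepsilon^{-2}h_1^{-(n-2)_+}$. Let $v(z)$ have the components $M(K_{h_1}(z-\cdot)e_l)$, $l=1,\dots,n$. Set
$$f^+=\hat f+v-K_{h_1}*(G^+\hat\pi).$$
Replace $\hat\theta$ by a point of $\mathcal P$ nearest in $d$ to $(f^+,\hat g+G^+)$, and halve $\varepsilon$.

Once $\varepsilon\le\varepsilon_*$, the optimal feedback of the last model is applied until time $T$.

Case (i) filters out a smooth nuisance before regression, in the manner of Speckman (1988). Case (ii) experiments only near a threshold, as do the tie-breaker designs of Owen and Varian (2020).

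### 4.2 Regret proof of the update law

**Theorem 4.1.** Let Assumptions 1 and 2 hold, and let $\theta_0\in\mathcal P$ satisfy (R1) and (R2). There are a $d$-neighbourhood of $\theta_0$ in $\mathcal P$ and a constant $C$ such that the controller above satisfies
$$R_T\le C\,T^\alpha(\log T)^C$$
for every plant in that neighbourhood, every initial state and every $T\ge3$.

*Proof.* It suffices to consider large $T$.

*Start-up.* Suppose that $\varepsilon_0(T)$ does not tend to zero. Compactness of $\mathcal P$ and Lemma A.5 then give two distinct plants with the same $p_b$ and $bp_b$ under all $m+1$ constant inputs. Since $p_b>0$, the drifts $f$ and $f+u_mg_i$ of these plants coincide. This is a contradiction, so $\varepsilon_0(T)\to0$.

By Lemma A.3, each recorded average is within $C\Lambda^{-1/2}\le\Lambda^{-1/4}$ of the true prediction, except with probability $Ce^{-\Lambda}$. When this holds for all of them, $d(\hat\theta,\theta)\le\varepsilon_0(T)$.

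Now suppose that an epoch starts with $d(\hat\theta,\theta)\le\varepsilon$. If $\theta$ is close to $\theta_0$ and $T$ is large, Lemma 3.2 applies to both $\theta$ and $\hat\theta$. Assume that (4) holds for the finitely many test functions used below. The notation $o(\varepsilon)$ refers to $T\to\infty$, uniformly over the epochs and the neighbourhood. Note that $\ell\to\infty$ and $\ell\le\Lambda$.

*Coupling error.* Let $G$ range over an orthonormal basis of $\mathcal G$.

**Case (i).** By (12), the test function has $L^1$, $L^2$ and $L^\infty$ norms at most $Ch^{1-\nu}$, $Ch^{1/2-\nu}$ and $Ch^{-\nu}$. By (10), the contribution of $\tilde f$ is
$$h^{-\nu}|\langle Z_G,D_h\tilde f\rangle|\le Ch^{1+s-\nu}.$$
Lemma 2.1 therefore gives
$$
|Y(G)-\langle Z_G,Z_{\tilde g}\rangle|\le Ch\big(h^{s-\nu}+h^{-\nu}\ell\varepsilon^{1+s/(s+1)}+\varepsilon\Lambda^{-1/2}\big).
$$
The Gram matrix in (13) is at least $ch$ times the identity. Hence $|G^+-\tilde g|$ is at most $C$ times the bracket.

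The first term in the bracket equals $\varepsilon/\ell$. The second is $o(\varepsilon)$ provided that $s/(s+1)>\nu/(s-\nu)$, which is equivalent to $s(s-2\nu)>\nu$. This is clear for $\nu=0$. For $s>2\nu+\frac12$ it follows from $s(s-2\nu)>s/2>\nu$.

**Cases (ii) and (iii).** Here $\tilde f$ cancels in the difference of residuals. With $h=1$ in Case (iii), Lemma 2.1 gives
$$
|Y(G)-\langle Z_G,Z_{\tilde g}\rangle|\le Ch\big(\ell\varepsilon^{1+s/(s+1)}+\varepsilon\Lambda^{-1/2}\big).
$$
The Gram matrix is again at least $ch$ times the identity.

Thus $|G^+-\tilde g|=o(\varepsilon)$ in all three cases.

*Drift error.* By Lemma 2.1,
$$
f^+-f=(K_{h_1}*\tilde f-\tilde f)+K_{h_1}*\big((\tilde g-G^+)\hat\pi+\omega\big)+v_N,
$$
where $v_N(z)$ has the components $N(K_{h_1}(z-\cdot)e_l)$. By Lemma A.4, the first term has $\|\cdot\|_*$ norm at most $Ch_1^{s+1}=C\varepsilon/\ell$. The second has norm $o(\varepsilon)$.

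The entries of $\nabla\Delta^{-1}v_N(z)$ are values of $N$ at translates of the derivatives of $\Delta^{-1}K_{h_1}$. Summing $|\xi|^{-2}$ and $|\xi|^{-1}$ over $0<|\xi|\le C/h_1$ shows that these test functions satisfy
$$\|\psi\|_2^2\le C\ell h_1^{-(n-2)_+},\qquad\|\psi\|_\infty\le C\ell h_1^{1-n}.$$
The constant test functions that give $\int v_N$ satisfy the same bounds. By Bernstein's inequality, a trigonometric polynomial of degree $C/h_1$ is bounded by twice its maximum on a grid of $C'h_1^{-n}$ points. Applying (4) on that grid yields
$$
\|v_N\|_*\le C\big(\varepsilon\sqrt\ell/\Lambda+\ell\varepsilon^2/(h_1\Lambda^2)\big)=o(\varepsilon).
$$
Passing to a nearest point of $\mathcal P$ at most doubles the error. The new model is therefore within $\varepsilon/2$ of $\theta$.

There are $O(\log T)$ epochs and polynomially many test functions in $T$. Each fails with conditional probability at most $Ce^{-\Lambda}$. By induction, all models have their stated accuracy except on an event of probability at most $1/T$. Since $\Gamma_\theta$ is bounded, runs with an inaccurate model contribute $O(1)$ to (6).

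*Regret.* Consider a run of length $\tau$ under $\hat\pi$ or $\hat\pi'$, started with an accurate model. By Lemma A.6(c), its feedback is $\kappa(y')$ with $\|y'-y\|_\infty\le C\varepsilon\ell$. Inequality (8) and the bound $|\mathcal S_h|\le Ch$ give
$$\int\Gamma_\theta\big(x,\kappa(y'(x))\big)dx\le C\varepsilon^2\ell^2.$$
By Lemma A.1, the conditional expected gap over the run is at most $C+C\tau\varepsilon^2\ell^2$.

Up to powers of $\log T$, each such run within an epoch has length $\varepsilon^{-a}$, with $a$ as follows.

| Run | $a$ | $1-2/a$ |
|---|---|---|
| Step 3 | $2+(n-2)_+/(s+1)$ | $(n-2)_+/(2s+n)$ |
| Case (i) | $(2s+1)/(s-\nu)$ | $(2\nu+1)/(2s+1)$ |
| Case (ii) | $3$ | $1/3$ |

Whenever a row is used, $a\ge2$ and $1-2/a\le\alpha$, so $\varepsilon_*^{-a}\le T$. Consequently
$$\varepsilon^{2-a}\le\varepsilon_*^{2-a}\le T\varepsilon_*^2=T^\alpha.$$
In Case (iii), $\alpha\ge\frac12$, and the constant inputs cost at most $C\Lambda^2\varepsilon_*^{-2}\le C\Lambda^2T^\alpha$ per epoch. The start-up costs $C\Lambda^2$, and the final run costs at most $C+CT\varepsilon_*^2\Lambda$. Summing these contributions in (6) proves the theorem. ∎

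## 5. Lower bound for arbitrary controllers

### 5.1 Reduction to testing

Fix $\theta_0$ satisfying (R1) and (R3), with associated $V_0,y_0,\pi_0$. Take $i,z,G$ from (R3), put $\zeta=y_{0,i}(z)$, and let $B$ be a small ball centred at $z$. The following is a control version of Assouad's method (Tsybakov, 2009).

**Lemma 5.1.** Consider plants $\theta_\sigma\in\mathcal P$ indexed by $\sigma\in\{\pm1\}^I$, with $I$ finite, and disjoint balls $B_j\subset B$, $j\in I$. Suppose that, for a small $\eta>0$ and a continuous function $y^*$ uniformly close to $y_{0,i}$,
$$\sigma_j(y_{\sigma,i}-y^*)\ge2\eta\quad\text{on }B_j,\text{ for all }\sigma\text{ and }j.\tag{14}$$
In the slope case put $A_j=B_j$ and $a=\eta^2$. In the jump case put $A_j=B_j\cap\{|y^*-\zeta|\le\eta\}$ and $a=\eta$.

Fix a controller. Suppose that, whenever $\sigma$ and $\sigma'$ differ in one coordinate, one of the two Kullback-Leibler divergences between their laws on $[0,T]$ is at most $K_0$. If $T\min_j|A_j|$ exceeds a constant depending on $K_0$, then
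$$\max_\sigma\mathbb E_\sigma\int_0^T\Gamma_{\theta_\sigma}\,dt\ge ce^{-K_0}\,aT\sum_j|A_j|.$$

*Proof.* In the slope case let $\bar u=\kappa(y^*)$. In the jump case let $\bar u$ be the midpoint of the jump at $\zeta$. Apply (7) with $y'=y^*(x)$ or $y'=\zeta$, respectively. It gives $\Gamma_{\theta_\sigma}(x,u)\ge ca$ whenever $x\in A_j$ and $\sigma_j(u_i-\bar u(x))\ge0$.

Let $t_j^\pm$ be the time spent in $A_j$ with $\pm(u_i-\bar u)\ge0$. By Lemma A.1, there is $c_1>0$ such that, under every plant, $t_j^++t_j^-\ge2c_1T|A_j|$ except with probability $Ce^{-cT|A_j|}$.

The Bretagnolle-Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $E$. Apply it to neighbours with $\sigma_j=1$ and $\sigma_j'=-1$, and to $E=\{t_j^+\ge c_1T|A_j|\}$. This yields
$$
P_\sigma\big(t_j^+\ge c_1T|A_j|\big)+P_{\sigma'}\big(t_j^-\ge c_1T|A_j|\big)\ge\tfrac14e^{-K_0}.
$$
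Since $\int_0^T\Gamma_{\theta_\sigma}dt\ge ca\sum_jt_j^{\sigma_j}$, averaging over $\sigma$ proves the claim. ∎

### 5.2 Proof of the lower bound

Let $\mathcal R_T(\theta_0,\delta)$ be the infimum, over all controllers, of the supremum of $R_T$ over plants in $\mathcal P$ with $\|f-f_0\|_{\mathcal C^s}+|g-g_0|\le\delta$.

**Theorem 5.2.** Let Assumptions 1 and 2 hold, and let $\theta_0$ be an interior plant satisfying (R1) and (R3). For every $\delta>0$ there is $c>0$ such that $\mathcal R_T(\theta_0,\delta)\ge cT^\alpha$ for all large $T$.

*Proof.* By (6), it suffices to bound the expected integrated gap. By Girsanov's theorem, the divergence between two plants is $\frac14$ of the expected time integral of their squared drift difference. Below, $\delta'\in(0,1)$ is a constant small enough to keep all alternatives in the prescribed neighbourhood.

**Part (i): the exponent $\beta$.** Put $\varepsilon=\delta'T^{-(1-\beta)/2}$, and compare
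$$\theta_-=\theta_0,\qquad\theta_+=(f_0-\varepsilon\phi,\ g_0+\varepsilon G).$$
The field $\phi$ imitates $G\pi_0$, as in the linear construction of Simchowitz and Foster (2020), but it must now respect the smoothness constraint.

If $s\le\nu$, take $\phi=G\pi_0$, which lies in $\mathcal C^s$ by Lemma A.6(a).

If $s>\nu$, let $\phi$ be the mollification of $G\pi_0$ at scale $h=(\varepsilon/\delta')^{1/(s-\nu)}$. Use a smooth compactly supported kernel that reproduces polynomials of degree $\nu$. Since $G\pi_0\in\mathcal C^\nu$,
$$\|\varepsilon\phi\|_{\mathcal C^s}\le C\varepsilon h^{\nu-s}=C\delta'.$$
As in Lemma 3.2, Taylor's formula gives $|G\pi_0-\phi|\le Ch^\nu(h+\mathbf 1_{\mathcal S_{Ch}})$. So $\|G\pi_0-\phi\|_2^2\le Ch^{2\nu+1}$.

For either choice of $\phi$, the inequality $\beta\le(2\nu+1)/(2s+1)$ now yields
$$
T\varepsilon^2\|G\pi_0-\phi\|_2^2\le C,\qquad\|G\pi_0-\phi\|_q\to0.\tag{15}
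$$

The residual of $(V_0,\lambda_0)$ in the HJB equation of $\theta_+$ is
$$
\varepsilon(G\pi_0-\phi)\cdot\nabla V_0+\big[H(y_0+\varepsilon G^{\mathsf T}\nabla V_0)-H(y_0)-\varepsilon\,\pi_0\cdot G^{\mathsf T}\nabla V_0\big].
$$
The bracket divided by $\varepsilon$ is bounded, and it tends to zero off the null set $\bigcup_{i'}\Sigma_{i'}$. The residual is therefore $o(\varepsilon)$ in $L^q$. Lemmas A.4(a) and A.6(b) give, uniformly in $x$,
$$y_{+,i}=y_{0,i}+\varepsilon\,G_i\cdot\nabla V_0+o(\varepsilon).$$
Replace $G$ by $-G$ if necessary. Then (14) holds on the single ball $B$, with $\eta=c\varepsilon$ and $y^*=y_{0,i}+2\eta$. In the jump case, (R1) gives $|A_1|\ge c\varepsilon$. In both cases, $a|A_1|\ge c\varepsilon^2$ and $T|A_1|\to\infty$.

Fix a controller. If $\mathbb E_-\int_0^T\Gamma_{\theta_0}dt\ge T\varepsilon^2$, the desired bound already holds. Otherwise, Lemma A.1 and (15) give
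$$
\mathrm{KL}(P_-\|P_+)=\frac{\varepsilon^2}4\,\mathbb E_-\int_0^T|G(x_t)u_t-\phi(x_t)|^2dt\le C+C\varepsilon^2\,\mathbb E_-\int_0^T|u_t-\pi_0(x_t)|^2dt .
$$
If $\nu\ge1$, (9) bounds the last term by $CT\varepsilon^4$, which is bounded because $\beta\le\frac12$. If $\nu=0$, (9) gives
$$|u-\pi_0|^2\le C\big(\Gamma_{\theta_0}/\varepsilon+\mathbf 1_{\mathcal S_\varepsilon}\big).$$
The last term is then at most $C+CT\varepsilon^3$, which is bounded because $\beta\le\frac13$. Lemma 5.1 yields a gap of at least $cT\varepsilon^2\ge c'T^\beta$.

**Part (ii): the exponent $(n-2)/(2s+n)$, for $n\ge3$.** Let $\rho$ be the radius of $B$. Put $h=T^{-1/(2s+n)}$ and $\varepsilon=\delta'h^{s+1}$. Choose $3h$-separated points $z_j$ within distance $\rho/2$ of $z$. In the slope case, take at least $ch^{-n}$ such points. In the jump case, take at least $ch^{1-n}$ of them on the hypersurface $\{y_{0,i}=\zeta\}$.

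Let $\chi$ be smooth and supported in the unit ball, with $\chi(x)=x\cdot g_{0,i}(z)/|g_{0,i}(z)|^2$ for $|x|\le\frac12$. Define
$$
\Psi_j=\varepsilon h\,\chi\Big(\frac{\cdot-z_j}h\Big),\qquad\Psi_\sigma=\sum_j\sigma_j\Psi_j,\qquad f_\sigma=f_0-\sum_j\sigma_j\frac{\nabla V_0(z_j)}{|\nabla V_0(z_j)|^2}\Delta\Psi_j,
$$
and let $\theta_\sigma=(f_\sigma,g_0)$. The supports are separated, so $\|f_\sigma-f_0\|_{\mathcal C^s}\le C\delta'$.

Insert $(V_0+\Psi_\sigma,\lambda_0)$ into the HJB equation of $\theta_\sigma$. The residual vanishes outside the supports of the $\Psi_j$. On the $j$th support it equals
$$
\sigma_j\Delta\Psi_j\Big(1-\frac{\nabla V_0(z_j)\cdot\nabla V_0}{|\nabla V_0(z_j)|^2}\Big)+O(|\nabla\Psi_j|)=O(\varepsilon),
$$
because $\nabla V_0$ is Lipschitz. The constant is independent of small $\rho$. Lemmas A.4(a) and A.6(b) give
$$\|\nabla(V_\sigma-V_0-\Psi_\sigma)\|_\infty\le C\rho^{n/q}\varepsilon.$$
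On the ball $B_j$ of radius $h/2$ about $z_j$, one has $g_{0,i}\cdot\nabla\Psi_\sigma=\sigma_j\varepsilon(1+O(\rho))$. Fixing $\rho$ small gives (14) with $y^*=y_{0,i}$ and $\eta=\varepsilon/4$.

In the slope case $|A_j|\ge ch^n$. In the jump case, (R1) and $\varepsilon=o(h)$ give $|A_j|\ge c\varepsilon h^{n-1}$. In both cases,
$$a\sum_j|A_j|\ge c\varepsilon^2,\qquad T|A_j|\ge ch^{-s}\to\infty.$$
By Lemma A.1, neighbouring plants have divergence at most $Ch^{2s}(1+Th^n)\le C$ under every controller. Lemma 5.1 yields a gap of at least $cT\varepsilon^2\ge c'T^{(n-2)/(2s+n)}$. ∎

Theorems 4.1 and 5.2 together give the main result.

**Corollary 5.3.** Under Assumptions 1 and 2, let $\theta_0$ be a regular interior plant, and let $\alpha$ be given by (1). For every sufficiently small $\delta>0$ and all large $T$,
$$c\,T^\alpha\le\mathcal R_T(\theta_0,\delta)\le C\,T^\alpha(\log T)^C.$$

### 5.3 Discussion

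**Remark 1.** In Case (i), every input after the start-up is optimal for the current model. On-policy identification therefore attains the minimax rate up to logarithmic factors. Persistence of excitation is replaced by (12). Before rescaling, the Gram matrix has order $h^{2\nu+1}$, so the excitation vanishes as the resolution grows, but at a known rate.

**Remark 2.** Suppose that only a Lipschitz bound on the drift is available, as is usual in IRL. Theorem 5.2 with $s=1$ then rules out any guarantee below $T^{1/2}$ for continuous $\kappa$, and below $T^{1/3}$ when $\kappa$ jumps. Smoothness of $f$ thus limits how cheaply $g$ can be learned, even for a method whose Bellman equation does not contain $f$.

**Remark 3.** The horizon need not be known. Theorem 4.1 is uniform in the initial state, and the gap in (6) is nonnegative. Restarting the controller on intervals of doubling length therefore preserves the bound.

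## 6. Illustrative example

Let $n\ge2$ and $m=1$, and let $\mathcal G$ consist of the constant vectors. Take $f_0=0$, $g_0=e_1$, $L>1$ and the set-point cost $Q=\sum_l(1-\cos x_l)$. Consider the three penalties
$$U(v)=2u_m\int_0^v\tanh^{-1}(r/u_m)\,dr,\qquad U(v)=v^2,\qquad U(v)=0.$$
Their break sets are $\emptyset$, $\{\pm2u_m\}$ and $\{0\}$.

Equation (5) separates, with $V=V_1(x_1)-\sum_{l\ge2}\cos x_l$. The mean-zero function $y=V_1'$ satisfies
$$y'=\cos x_1-H(y)+\int H(y).$$
Since $|H(y)|\le u_m|y|$ and $\|y\|_\infty\le C\|y'\|_\infty$, the pair $(y,y')$ tends uniformly to $(\sin x_1,\cos x_1)$ as $u_m\to0$.

Fix $u_m$ small. Then every break point is reached and is crossed transversally, so (R1) and (R2) hold. For the first two penalties, (R3) holds with $G=e_1$ at any point where $0<|y|<2u_m$. For the third, it holds with $G=e_2$ at any point where $y=0$ and $\sin x_2\neq0$.

With $n\in\{2,3\}$ and $s=4$, Corollary 5.3 gives the exponents $1/2$ for tanh saturation, $1/3$ for clipping and $1/9$ for the relay. The plant class and the input bound are the same in all three problems. Each regret is measured against the optimum for its own penalty.

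## 7. CONCLUSIONS

The local minimax regret of simultaneous identification and set-point tracking has been determined, up to logarithmic factors, for regular periodic diffusions with Hölder drift and finitely parametrized coupling. The price of the unknown coupling depends on how well a smooth drift can imitate the saturated optimal feedback. Tanh saturation can be imitated exactly, which forces regret of at least $\sqrt T$. Corners and jumps cannot, and they make on-policy identification sufficient when the drift is smooth enough.

The state space is compact, so stabilization is not addressed. The critic solves the HJB equation of its model exactly, and no claim is made about computational cost. Moving references, degenerate noise, nonparametric coupling and the exact logarithmic factors are not treated.

## Appendix A. Lemmas

These estimates are of standard type, and proofs are included to make their uniformity clear. All drifts are bounded by a fixed constant. Three classical facts are used freely (see Gilbarg & Trudinger, 2001):

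- The operator $\nabla\Delta^{-1}$ maps $L^q$ boundedly into $W^{1,q}$.
- The space $W^{1,q}$ embeds in $\mathcal C^{1/2}$.
- The operator $\nabla\Delta^{-1}$ maps $\mathcal C^a$ boundedly into $\mathcal C^{a'}$ whenever $a'<a+1$.

For sharp density bounds related to the first lemma, see Baños and Krühner (2016).

**Lemma A.1.** Let $x$ have a bounded progressively measurable drift and noise $\sqrt2\,dW$. Condition on the past at any time, relabelled $0$. For $t\ge\frac12$, the law of $x_t$ has a density between $c$ and $C$. For measurable $a:\mathbb T\to[0,1]$,
$$
\mathbb E\,e^{\int_0^\tau a(x_t)dt}\le Ce^{C\tau\|a\|_1},\qquad\mathbb E\,e^{-\int_0^\tau a(x_t)dt}\le Ce^{-c\tau\|a\|_1}.
$$

*Proof.* Conditioning at time $t-\frac12$ reduces the first claim to $t=\frac12$. The heat kernel satisfies $\Phi_t+\sqrt t\,|\nabla\Phi_t|\le C\Phi_{2t}$. Itô's formula for $(\Phi_{t-r}*\varphi)(x_r)$, with smooth $\varphi\ge0$, shows that the law $\rho_t$ of $x_t$ obeys
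$$
\rho_t\le C\Phi_{2t}(\cdot-x_0)+C\int_0^t(t-r)^{-1/2}\,\Phi_{2(t-r)}*\rho_r\,dr .
$$
Iterate this inequality using the semigroup property. The mass of the remainder tends to zero, so
$$\rho_t\le\Phi_{2t}(\cdot-x_0)\sum_{j\ge0}\frac{C^{j+1}t^{j/2}}{(j/2)!}.$$
This is the upper bound.

Let $\mathcal E^\pm$ be the Girsanov densities of the drifts $\pm b$ relative to the driftless law, and let $\rho_t^\pm$ be the resulting marginals. Then $\mathcal E^+\mathcal E^-=\exp(-\frac12\int_0^t|b|^2)\ge c$. The Cauchy-Schwarz inequality, conditionally on $x_t$, gives $\rho_t^+\rho_t^-\ge c\,\Phi_t(\cdot-x_0)^2$. The upper bound on $\rho^-_t$ now gives the lower bound on $\rho_t^+$.

For the second claim, write
$$\int_0^\tau a(x_t)dt=\int_0^1\sum_{0\le j\le\tau-r}a(x_{r+j})\,dr,$$
and apply Jensen's inequality in $r$. For $j\ge1$, condition at time $r+j-1$. The mean of $e^{a(x_{r+j})}$ is then at most $1+C\|a\|_1$, and that of $e^{-a(x_{r+j})}$ is at most $1-c\|a\|_1$. Multiplying these bounds proves the claim. ∎

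**Lemma A.2.** A bounded measurable drift $b(x)$ has a unique invariant density $p_b$, with $c\le p_b\le C$ and $\|p_b\|_{W^{1,q}}\le C$. For $F\in L^q$, the equation
$$\Delta w+b\cdot\nabla w=F-c_0$$
has a solution in $W^{2,q}$ exactly when $c_0=\int Fp_b$. Every solution satisfies
$$\|\nabla w\|_2\le C\|F\|_2,\qquad\|\nabla w\|_\infty+\|\nabla w\|_{W^{1,q}}\le C\|F\|_q.$$

*Proof.* Lemma A.1 and Doeblin's theorem give $p_b$ and its pointwise bounds. Invariance gives $\Delta p_b=\operatorname{div}(bp_b)$, and hence the $W^{1,q}$ bound.

Integrating the equation against $p_b$ determines $c_0$. Applying invariance to $w^2$ gives
$$\int p_b|\nabla w|^2=-\int p_b\,w\,(F-c_0).$$
With $w$ normalized to mean zero, Poincaré's inequality yields the $L^2$ estimate.

Next, $\|\nabla^2w\|_q\le C(\|F\|_q+\|\nabla w\|_q)$. The interpolation inequality $\|\nabla w\|_q\le\eta\|\nabla^2w\|_q+C_\eta\|\nabla w\|_2$ absorbs the last term. Existence follows from the method of continuity, applied to the pair $(w,c_0)$ along the drifts $tb$, $0\le t\le1$. ∎

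**Lemma A.3.** Let $x$ have a bounded drift $b(x)$. Let $\varphi$ be a bounded vector field, $a$ a bounded function, and $\tau,\Lambda\ge1$. With probability at least $1-Ce^{-\Lambda}$,
$$
\Big|\frac1\tau\int_0^\tau(\varphi\cdot dx_t+a\,dt)-\int(\varphi\cdot b+a)p_b\Big|\le C\Big(\|(\varphi,a)\|_2\sqrt{\frac\Lambda\tau}+\|(\varphi,a)\|_\infty\frac\Lambda\tau\Big).
$$

*Proof.* Take $w$ from Lemma A.2 with $F=\varphi\cdot b+a$. Itô's formula holds for $W^{2,q}$ functions (Krylov, 1980). It shows that $\tau$ times the deviation equals
$$w(x_\tau)-w(x_0)+\sqrt2\int_0^\tau(\varphi-\nabla w)(x_t)\cdot dW_t.$$
The boundary term is at most $C\|(\varphi,a)\|_\infty$. Apply Lemma A.1 to a normalized multiple of $|\varphi-\nabla w|^2$. Except with probability $Ce^{-\Lambda}$, the quadratic variation of the martingale is at most
$$v=C\big(\tau\|(\varphi,a)\|_2^2+\Lambda\|(\varphi,a)\|_\infty^2\big).$$
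The probability that a continuous martingale exceeds $\sqrt{2v\Lambda}$ in modulus while its quadratic variation is at most $v$ is at most $2e^{-\Lambda}$. ∎

**Lemma A.4.** Let $0<\varepsilon\le\frac12$.

(a) $\|v\|_*\le C\|v\|_q$.

(b) If $\|v\|_\infty\le C$, $\|v\|_*\le C\varepsilon$ and $\|a\|_{W^{1,q}}\le C$, then $\|av\|_*\le C'\varepsilon\ell$.

(c) If $\|v\|_{\mathcal C^s}\le C$, then $\|v-K_h*v\|_*\le C'h^{s+1}$. If also $\|v\|_*\le\varepsilon$, then $\|v\|_\infty\le C'\varepsilon^{s/(s+1)}$.

*Proof.* Part (a) follows from the classical facts above.

For (b), let $X=\nabla\Delta^{-1}v$. Then
$$av=a\int v-X\cdot\nabla a+\operatorname{div}(aX).$$
The first two terms are $O(\varepsilon)$ in $L^q$. For the third, use
$$\nabla\Delta^{-1}\operatorname{div}(aX)=-\int_0^\infty\nabla\operatorname{div}(\Phi_t*aX)\,dt.$$
One has $\|aX\|_\infty\le C\varepsilon$ and $\|aX\|_{\mathcal C^{1/2}}\le C$. The integrand is therefore at most $C\min\{t^{-3/4},\varepsilon/t\}$ for $t\le1$, and at most $C\varepsilon e^{-t}$ for $t\ge1$. Splitting the integral at $t=\varepsilon^4$ proves (b).

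For (c), Jackson's estimate gives $\|v-K_h*v\|_\infty\le Ch^s$. The function $(K_{h/2}-K_h)*v$ has its spectrum where $|\xi|\asymp1/h$. On such functions $\nabla\Delta^{-1}$ has norm at most $Ch$ in $L^\infty$. Summing over the scales $h,h/2,\dots$ proves the first claim.

Finally, $v=\int v+\operatorname{div}X$ and $\|\nabla K_h\|_1\le C/h$ give $\|K_h*v\|_\infty\le C\varepsilon/h$. Take $h=\varepsilon^{1/(s+1)}$. ∎

**Lemma A.5.** If $b$ and $\hat b$ are bounded drifts with $\|b-\hat b\|_*\le C\varepsilon$ and $\varepsilon\le\frac12$, then $\|p_b-p_{\hat b}\|_\infty\le C'\varepsilon\ell$.

*Proof.* Let $\rho=p_b-p_{\hat b}$ and $\rho_1=\Delta^{-1}\operatorname{div}((b-\hat b)p_{\hat b})$. Lemma A.4(b) gives $\|\rho_1\|_\infty\le C\varepsilon\ell$. The two stationarity equations give
$$\rho-\rho_1=\Delta^{-1}\operatorname{div}(b\rho).$$
Take $w$ from Lemma A.2 with $F=\rho-\rho_1$, which has mean zero. Then
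$$\|F\|_2^2=\int F\,(\Delta w+b\cdot\nabla w)=-\int\rho_1\,b\cdot\nabla w\le C\|\rho_1\|_\infty\|F\|_2.$$
Hence $\|\rho\|_2\le C\|\rho_1\|_\infty$. Moreover,
$$\|\rho\|_\infty\le\|\rho_1\|_\infty+C\|\rho\|_q\le\|\rho_1\|_\infty+C\|\rho\|_\infty^{1-2/q}\|\rho\|_2^{2/q}.$$
Young's inequality completes the proof. ∎

**Lemma A.6.** For each $\theta\in\mathcal P$, equation (5) has a solution $(V,\lambda)$ with $V\in W^{2,q}$. It is unique up to an additive constant in $V$. The following hold uniformly on $\mathcal P$.

(a) The gradient $\nabla V$ is bounded in $\mathcal C^a$ for every $a<1+\min\{s,\nu+1\}$. In particular, $\nabla y$ is Hölder, $\pi\in\mathcal C^{\min\{s,\nu\}}$, and $y\in\mathcal C^{\nu+1}$ when $s>\nu$.

(b) Let $V'\in W^{2,q}$ and $\lambda'\in\mathbb R$ have the residual $E=\Delta V'+f\cdot\nabla V'+H(g^{\mathsf T}\nabla V')+Q-\lambda'$. Then $\|\nabla V'-\nabla V\|_\infty\le C\|E\|_*$.

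(c) If $d(\theta,\theta')\le\varepsilon\le\frac12$, then $\|y-y'\|_\infty\le C\varepsilon\ell$. Moreover, $\|\nabla y-\nabla y'\|_\infty\to0$ as $\varepsilon\to0$.

*Proof.* The map
$$V\mapsto-\Delta^{-1}\big(f\cdot\nabla V+H(g^{\mathsf T}\nabla V)+Q\big)$$
is continuous and compact on the continuously differentiable functions of mean zero. Since $H$ is Lipschitz, $H(g^{\mathsf T}\nabla V)=H(0)+b'\cdot\nabla V$ for a uniformly bounded field $b'$. Lemma A.2 therefore bounds, in $W^{2,q}$, every fixed point of $t$ times this map, $0\le t\le1$. Schaefer's fixed point theorem gives existence.

For (a), note that $H$ is locally of class $\mathcal C^{\nu+1}$. If $\nabla V$ is bounded in $\mathcal C^a$ with $a\le\min\{s,\nu+1\}$, then so is $\Delta V$, by (5). Hence $\nabla V$ is bounded in $\mathcal C^{a'}$ for every $a'<a+1$. Iterate, starting from $a=0$.

For (b), the difference $w=V'-V$ satisfies $\Delta w+b\cdot\nabla w=E+\text{const}$ for a uniformly bounded $b$. Put $w_1=\Delta^{-1}E$. Then
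$$(\Delta+b\cdot\nabla)(w-w_1)=-b\cdot\nabla w_1+\text{const}.$$
Lemma A.2 gives $\|\nabla w\|_\infty\le C\|\nabla w_1\|_\infty\le C\|E\|_*$. The case $E=0$ gives uniqueness.

For (c), insert the solution for $\theta'$ into the equation for $\theta$. Its residual is $(f-f')\cdot\nabla V'$ plus a term of supremum norm at most $C|g-g'|$. Lemma A.4 and part (b) give the first claim. The second follows by interpolation with part (a). ∎
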